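# Linear Projection Methods with Pareto-Optimal Limits in Every Dimension Solve Hard-Constrained Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Combettes and Bondon treated inconsistent convex feasibility problems by enforcing some constraints exactly and minimizing a weighted sum of squared distances to the others. We prove a converse. Call a projection method linear if it combines projections onto the $m$ constraint sets with coefficients chosen in advance, with no limit on memory or time variation. If such a method converges to a Pareto-optimal signal for all bounded closed convex sets in every dimension, then its limits solve the Combettes–Bondon problem, with fixed weights and at most one hard constraint. We also study solution rules that, like linear methods, respect products, isometries, and scaling. If such a rule is exact on consistent problems and, on polytopes in dimension greater than $4m$, is described by the attained minima of an arbitrary function of the signal and of one point per set, then that function is equivalent to a quadratic form under linear constraints. Finally, for every symmetric norm of two or more soft violations, the approximation ratio of least squares is within $1/2$ of the best that a rule returning a solution can guarantee.**

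***Index Terms*—Convex feasibility problem, hard constraint, inconsistent constraints, least squares, Pareto optimality, projection method, variational characterization.**

## I. Problem Statement

Signals are points of a real Hilbert space $\mathcal H$, whose scalar product, norm, and distance are written $\langle\cdot\mid\cdot\rangle$, $\|\cdot\|$, and $d$. Fix $I=\{1,\dots,m\}$ with $m\ge2$. A *problem* in $\mathcal H$ is a family $\mathbf S=(S_i)_{i\in I}$ of nonempty closed convex sets, and $P_i$ is the projector onto $S_i$. The problem is *bounded* if every $S_i$ is bounded, and *polytopal* if every $S_i$ is the convex hull of finitely many points.

When the sets have no common point, a compromise is needed. Combettes and Bondon [11] divide $I$ into hard constraints $I^\blacktriangle$ and soft constraints $I^\triangle$. The principal instance of their formulation is

$$\text{minimize}\quad \Phi^\triangle=\frac12\sum_{i\in I^\triangle}w_i\,d(\cdot,S_i)^2\quad\text{over}\quad S^\blacktriangle=\bigcap_{i\in I^\blacktriangle}S_i, \tag{1}$$

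where the weights are positive and sum to 1, and $S^\blacktriangle=\mathcal H$ if $I^\blacktriangle=\varnothing$.

Say that $x'$ *dominates* $x$ if $d(x',S_i)\le d(x,S_i)$ for every $i\in I$, with at least one strict inequality. A signal that is not dominated is *Pareto optimal*. This is a minimal requirement on a compromise, and the solutions of (1) meet it.

Earlier work on the compromises that projection methods actually reach is of two kinds; see [8] for a survey.

- **Methods that lead to least squares:** For two sets, alternating projections [9], [15], Dykstra's method [3], and the Douglas–Rachford method [4] lead to best approximation pairs. Parallel projections solve (1) without hard constraints [10], and the methods of [7], [11] incorporate a hard set. The minimal displacement vector of graph splitting methods has recently been tied to a least-squares problem [6].
- **A method that minimizes nothing:** For $m\ge3$ and $\dim\mathcal H\ge2$, Baillon, Combettes, and Cominetti [2] proved that no function on $\mathcal H^m$ has the cycles of periodic projections (POCS) as its minimizers over all products of closed convex sets.

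These results concern specified algorithms. They leave open whether some other scheme could reach a different meaningful compromise. To address this question, define a *linear projection method* to be a process

$$z_0=r,\qquad z_k=P_{i(k)}\Big(\sum_{l<k}\alpha_{kl}z_l\Big)\quad(k\ge1),\qquad x_n=\sum_{l\le k(n)}\beta_{nl}z_l. \tag{2}$$

Here $r$ is the starting point and $(x_n)$ is the output. The indices $i(k)$, $k(n)$ and the real coefficients are arbitrary, but they do not depend on the sets, on $r$, or on the space. With preset parameters, (2) includes the sequential, parallel, block-iterative, string-averaging, anchored, inertial, Dykstra, and Douglas–Rachford schemes. It excludes step sizes and control sequences computed from the iterates.

Our main result is Theorem 4. If a linear projection method converges to Pareto-optimal signals on bounded problems in every dimension, then it solves (1) with at most one hard constraint. No objective is postulated: the squared distances, the weights, and the division into hard and soft constraints are all conclusions.

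Section II classifies solution rules that are Pareto optimal or, in dimension greater than $4m$, variational. Section III contains the main theorem and quantifies the loss incurred for other objectives. Section IV returns to the design example of [11], and Section V discusses the scope of the results. Proofs are in Appendix A.

## II. Mathematical Analysis

### A. Solution Rules

A *rule* $G$ assigns a possibly empty set of signals $G(\mathbf S)$ to every polytopal problem, or to every bounded problem, in every real Hilbert space. The product of problems $\mathbf S$ in $\mathcal H$ and $\mathbf S'$ in $\mathcal H'$ is the problem $\mathbf S\times\mathbf S'=(S_i\times S_i')_{i\in I}$ in the Hilbert direct sum $\mathcal H\times\mathcal H'$. We consider three properties.

- **R1:** $G(\mathbf S\times\mathbf S')=G(\mathbf S)\times G(\mathbf S')$.
- **R2:** $G(tU\mathbf S)=tUG(\mathbf S)$ for every $t>0$ and every surjective linear isometry $U$.
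- **R3:** $G(\mathbf S)=\bigcap_{i\in I}S_i$ whenever this intersection is nonempty.

R1 says that two unrelated problems receive the same answers whether they are solved together or separately. R2 expresses independence of coordinates and units.

The projector onto $S_i\times S_i'$ acts componentwise. A run of (2) on $\mathbf S\times\mathbf S'$ is therefore a pair of runs on $\mathbf S$ and $\mathbf S'$. Projectors are also compatible with the maps $tU$. Hence R1 and R2 hold for each of the following rules:

- the set of weak limits of a linear projection method, over all starting points;
- its $n$th iterate from $r=0$;
- the fixed point set of an operator built from $\mathrm{Id},P_1,\dots,P_m$ by compositions and fixed linear combinations.

### B. Pareto-Optimal Rules

A *hierarchy* is an ordered partition $(I_1,\dots,I_p)$ of $I$ into nonempty levels, together with positive weights $(w_i)_{i\in I}$ that sum to 1 on each level. Given a problem $\mathbf S$ in $\mathcal H$, set

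$$\Phi_k=\frac12\sum_{i\in I_k}w_i\,d(\cdot,S_i)^2,\qquad L_0(\mathbf S)=\mathcal H,\qquad L_k(\mathbf S)=\operatorname*{Argmin}_{L_{k-1}(\mathbf S)}\Phi_k. \tag{3}$$

**Theorem 1:** Let $G$ be a rule satisfying R1. Suppose that every $G(\mathbf S)$ is nonempty and consists of Pareto-optimal signals. Then there is a unique hierarchy such that $G(\mathbf S)\subset L_p(\mathbf S)$ for every $\mathbf S$ on which $G$ is defined. Conversely, for every hierarchy, the rule $L_p$ satisfies these hypotheses.

Neither continuity nor R2 is assumed. The proof reads the hierarchy off the answers to at most $m$ test problems. For $\varnothing\ne J\subset I$, let $(e_j)_{j\in J}$ be the standard basis of $\mathbb R^J$, and define $\mathbf T^J$ by

$$T_i^J=\{e_i\}\quad(i\in J),\qquad T_i^J=[-1,2]^J\quad(i\notin J). \tag{4}$$

The answer to $\mathbf T^I$ is the weight vector of the first level. The answer to $\mathbf T^{I\setminus I_1}$ is that of the second level, and so on.

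The principle that additivity and Pareto optimality force fixed weights comes from social choice theory, notably Harsanyi [17] and Myerson [19]. Csiszár [13] gave an axiomatic derivation of least squares for a different task, namely selecting a solution of a consistent linear system.

### C. Variational Rules

We now replace Pareto optimality by the assumption that the rule minimizes something. Write $\Pi\mathbf S=S_1\times\dots\times S_m$. A rule $G$ is *variational on* $\mathcal H$ if there is a function $\Psi:\mathcal H\times\mathcal H^m\to\,]-\infty,+\infty]$ such that, for every polytopal $\mathbf S$ in $\mathcal H$, the infimum in

$$\text{minimize}\quad\Psi(x,y)\quad\text{over}\quad x\in\mathcal H,\ y\in\Pi\mathbf S \tag{5}$$

is attained, possibly with value $+\infty$, and $G(\mathbf S)$ is the set of $x$-components of the solutions. By a solution we mean a minimizer with finite value.

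No convexity, continuity, measurability, or invariance is required of $\Psi$. The value $+\infty$ allows hard constraints. The points $y_i$ are auxiliary: the rule says nothing about them.

Put $\mathbf 1=(1,\dots,1)$. For a subspace $V\subset\mathbb R^m$, let

$$V(\mathcal H)=\{y\in\mathcal H^m\mid(\forall h\in\mathcal H)\ (\langle y_i\mid h\rangle)_{i\in I}\in V\}.$$

**Theorem 2:** Let $G$ satisfy R1–R3 and be variational on $\mathcal H$ with objective $\Psi$, where $\dim\mathcal H>4m$. Then there exist

- a subspace $V\subset\mathbb R^m$ containing $\mathbf 1$,
- real numbers $(b_i)_{i\in I}$ with sum 1, and
- a symmetric positive semidefinite matrix $Q=(q_{ij})$ with $V\cap\ker Q=\mathbb R\mathbf 1$

such that, for every problem in $\mathcal H$, the pair $(x,y)$ solves (5) if and only if $x=\sum_ib_iy_i$ and $y$ solves

$$\text{minimize}\quad q(y)=\sum_{i,j\in I}q_{ij}\langle y_i\mid y_j\rangle\quad\text{over}\quad y\in V(\mathcal H)\cap\Pi\mathbf S. \tag{6}$$

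Conversely, every such triple defines a variational rule satisfying R1–R3.

Whereas [2] excludes a variational description of one method, Theorem 2 determines all descriptions of the form (5) for all rules satisfying R1–R3, in sufficiently high dimension. Its proof develops two ideas of [2]: a polygonal spiral, which we replace by a chain of frames with prescribed Gram matrices, and a countability argument, which is also familiar from Debreu's treatment of lexicographic orders [14].

### D. Application to Proximity Functions

Combining the two requirements yields exactly (1), with any number of hard constraints.

**Theorem 3:** Under the hypotheses of Theorem 2, suppose that $G(\mathbf S)$ consists of Pareto-optimal signals for every polytopal $\mathbf S$ in $\mathcal H$. Then there are a partition $I=I^\blacktriangle\cup I^\triangle$ and weights such that $G(\mathbf S)$ is the solution set of (1) for every such $\mathbf S$. Either part of the partition may be empty, with $\Phi^\triangle=0$ if $I^\triangle=\varnothing$.

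## III. Solution Methods

### A. Classification of Linear Projection Methods

**Theorem 4:** Let $\dim\mathcal H\ge3$. Suppose that a linear projection method converges weakly to a Pareto-optimal signal for every bounded problem in $\mathcal H\times\mathbb R^m$ and every starting point. Then there are a set $I^\blacktriangle$ with at most one element and weights $(w_i)_{i\in I^\triangle}$, depending only on the method, such that the limit solves (1) for every bounded problem in $\mathcal H$ and every starting point.

Conversely, each such choice of $I^\blacktriangle$ and weights is realized by a linear projection method that satisfies the hypothesis in every Hilbert space.

If $\mathcal H$ is infinite dimensional, then $\mathcal H\times\mathbb R^m$ is isometric to $\mathcal H$, so the hypothesis and the conclusion concern the same problems. The same is true for a method that works in all Euclidean spaces.

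The converse is provided by the algorithm of [11]. Thus memory, inertia, and elaborate schedules may affect the speed of convergence or the point selected among the solutions of (1). Under the hypothesis of Theorem 4, they cannot produce another kind of compromise.

### B. Application to Other Objectives

One may prefer to minimize the largest violation, or the sum of the violations, and be content with an approximate answer.

Fix a partition with at least two soft constraints. Let $\nu$ be a *symmetric norm* on $\mathbb R^{I^\triangle}$, that is, a norm invariant under permutations and sign changes. Set

$$\nu_{\mathbf S}(x)=\nu\big((d(x,S_i))_{i\in I^\triangle}\big),\qquad \rho=\frac{\max_{\|\eta\|=1}\nu(\eta)}{\min_{\|\eta\|=1}\nu(\eta)},$$

where $\|\cdot\|$ is the Euclidean norm.

**Theorem 5:**

i) If $x$ solves (1) with equal weights, then $\nu_{\mathbf S}(x)\le\frac{\rho+1}{2}\,\nu_{\mathbf S}(x')$ for every $x'\in S^\blacktriangle$.

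ii) Let $G$ satisfy R1 and R2 and be nonempty on polytopal problems in $\mathbb R$ with $S^\blacktriangle\ne\varnothing$. Then there are a polytopal problem $\mathbf S$ in dimension at most $m(m-1)$ and signals $x\in G(\mathbf S)$, $x'\in S^\blacktriangle$ such that $\nu_{\mathbf S}(x)\ge\frac\rho2\,\nu_{\mathbf S}(x')>0$.

The single rule (1) with equal weights is therefore optimal among these rules, up to $1/2$ in the ratio, for all symmetric norms at once. Pareto optimality is not assumed.

For the $\ell^p$ norm of $s$ soft violations, $\rho=s^{|1/2-1/p|}$. In particular, for the minimax and sum-of-distances objectives, no linear projection method guarantees a ratio below $\sqrt s/2$ in all dimensions, at any given iteration or in the limit. Least squares guarantees $(\sqrt s+1)/2$.

## IV. Example: Pulse Shape Design

The design problem of [11, Sec. IV] has four constraints. It is solved there with no hard constraint, with the spectral constraint hard, and with the zero-crossing constraint hard. By Theorem 4, a general-purpose linear method with Pareto-optimal limits offers only two further patterns, obtained by making one of the other constraints hard instead, together with the choice of weights. By Theorem 5, exact solutions of the three scenarios are within factors $3/2$, $(1+\sqrt3)/2$, and $(1+\sqrt3)/2$ of the corresponding minimax optima.

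The designs are compared in [11] with the POCS iteration $x_{n+1}=P_4P_1P_2P_3x_n$. On the test problems (4) with $J=\{1,2,3,4\}$, $\{1,2,3\}$, $\{2,3\}$, and $\{3\}$, this iteration returns $e_4$, $e_1$, $e_2$, and $e_3$. If its limits were always Pareto optimal, its hierarchy would have four levels. Since POCS converges weakly on bounded problems [16], Theorem 4 shows that some of its limits are dominated.

Likewise, Theorem 2 implies that the signal produced by POCS with $m\ge3$ sets has no description (5) in dimension greater than $4m$. This holds even when the auxiliary points are not required to form the cycle, as they are in [2]. The short deduction follows the proof of Theorem 2.

## V. Concluding Remarks

Formulation (1) was introduced as a model. We have shown that it is forced, with at most one hard constraint, for linear projection methods with Pareto-optimal limits on bounded problems in every dimension. It is also forced, with any number of hard constraints, for Pareto-optimal variational rules satisfying R1–R3 in dimension greater than $4m$.

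The results have three limitations.

1. They concern general-purpose methods. A scheme tailored to particular sets can enforce several hard constraints. Data-dependent coefficients can also minimize other objectives, such as $\sum_id(\cdot,S_i)^4$.
2. For a method assumed to work only in $\mathbb R^N$, with $N\ge m+3$, Theorem 4 covers problems in $\mathbb R^{N-m}$. We make no claim about full-dimensional problems in that case.
3. Theorem 2 allows one auxiliary point per set and requires dimension greater than $4m$, whereas the result of [2] on cycles already holds in the plane.

## Appendix A: Proofs

### Proof of Theorem 1

A Pareto-optimal point of $\mathbf T^J$ lies in $\operatorname{conv}\{e_j\mid j\in J\}$, since any other point is dominated by its projection onto this simplex. It is therefore a probability vector.

Start with $J_1=I$. While $J_k\ne\varnothing$, choose $a^k\in G(\mathbf T^{J_k})$ and let $I_k$ be its support. Put $w_i=a_i^k$ for $i\in I_k$, and $J_{k+1}=J_k\setminus I_k$. This defines a hierarchy.

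Fix $\mathbf S$. The sets $L_l=L_l(\mathbf S)$ are convex. For $x,x'\in L_l$ with $l\ge1$, convexity of the distance functions gives

$$\Phi_l\Big(\frac{x+x'}2\Big)\le\frac{\Phi_l(x)+\Phi_l(x')}2-\frac18\sum_{i\in I_l}w_i\big(d(x,S_i)-d(x',S_i)\big)^2.$$

By minimality, $d(\cdot,S_i)$ is constant on $L_l$ for each $i\in I_l$.

Suppose that $x\in G(\mathbf S)\setminus L_p$, and take $k$ with $x\in L_{k-1}\setminus L_k$. There is $x'\in L_{k-1}$ with $\Phi_k(x')<\Phi_k(x)$. Write $J=J_k$, $a=a^k$, and

$$c_i=d(x',S_i)^2-d(x,S_i)^2,\qquad c=(c_j)_{j\in J}.$$

Then $c_i=0$ for $i\notin J$, and $\langle a\mid c\rangle<0$.

By R1, $(x,a)\in G(\mathbf S\times\mathbf T^J)$. For $t\in[0,1]$, let $\delta_i(t)$ be the squared distance from $(x+t(x'-x),\,a+tc/2)$ to $S_i\times T_i^J$. If $i\notin J$ and $t$ is small, then $a+tc/2$ lies in the cube, so $\delta_i(t)\le\delta_i(0)$. If $j\in J$, convexity in the first factor and expansion in the second give

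$$\begin{aligned}\delta_j(t)-\delta_j(0)&\le tc_j+t\langle a-e_j\mid c\rangle+\frac{t^2}4\|c\|^2\\&=t\langle a\mid c\rangle+\frac{t^2}4\|c\|^2,\end{aligned}$$

which is negative for small $t>0$. Thus $(x,a)$ is dominated, a contradiction.

For uniqueness, take any hierarchy and let $J=I_k\cup\dots\cup I_p$. Then $L_p(\mathbf T^J)=\{\sum_{i\in I_k}w_ie_i\}$. The inclusions $\varnothing\ne G(\mathbf T^J)\subset L_p(\mathbf T^J)$ therefore determine the levels and weights successively.

For the converse, $\Phi_1$ is convex, continuous, and coercive, so $L_1$ is nonempty and weakly compact. The later sets $L_k$ are then nonempty too. R1 holds because squared distances add on products. If $x'$ is no farther than $x\in L_p$ from each set, induction gives $x'\in L_k$ and $\Phi_k(x')=\Phi_k(x)$ for every $k$. Hence none of its distances is smaller. □

### Proof of Theorem 2

Until the last step, all problems are polytopal. Their span is the linear span of their sets.

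Let $E$ be a closed subspace of a Hilbert space. By R3, the rule assigns $\{0\}$ to the problem whose sets all equal $\{0\}$. By R1 and R2, a problem contained in $E$ therefore has the same answers in $E$ as in the whole space. Moreover,

$$G(\mathbf S+\mathbf S')=G(\mathbf S)+G(\mathbf S')\quad\text{if the spans of $\mathbf S$ and $\mathbf S'$ are orthogonal}, \tag{A1}$$

where $\mathbf S+\mathbf S'=(S_i+S_i')_{i\in I}$. For $y,y'\in\mathcal H^m$, we write $\{y\}$ for the problem $(\{y_i\})_{i\in I}$ and $[y,y']$ for the problem $([y_i,y_i'])_{i\in I}$.

*Step 1: Singletons.* Let

$$\Lambda=\{(\xi,\eta)\in\mathbb R\times\mathbb R^m\mid\xi\in G(\{\eta\})\}.$$

By R2 and R3, $\Lambda$ is stable under multiplication by real scalars. In any Hilbert space,

$$x\in G(\{y\})\iff(\forall h)\ \big(\langle x\mid h\rangle,(\langle y_i\mid h\rangle)_{i\in I}\big)\in\Lambda. \tag{A2}$$

For the direct implication, split the space along $h$ and apply R1. For the reverse implication, apply R1 in an orthonormal basis of the span of $x,y_1,\dots,y_m$.

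The product of two elements of $\Lambda$ gives a problem and one of its answers in $\mathbb R^2$. Taking $h=(1,1)$ in (A2) shows that their sum is in $\Lambda$. Thus $\Lambda$ is a subspace. By R3, it contains $(1,\mathbf 1)$, and $(\xi,0)\in\Lambda$ forces $\xi=0$. So $\Lambda$ is the graph of a linear form on a subspace $V\ni\mathbf 1$.

Extend this form to $\mathbb R^m$, call its coefficients $b_i$, and write $b(y)=\sum_ib_iy_i$. Then $\sum_ib_i=1$. Also, $G(\{y\})=\{b(y)\}$ for $y\in V(\mathcal H)$, and $G(\{y\})=\varnothing$ otherwise.

For a function $\varphi:E^m\to\,]-\infty,+\infty]$, let $M_\varphi(\mathbf S)$ be its set of finite-valued minimizers over $\Pi\mathbf S$. Say that $\varphi$ *represents $G$ on $E$* if it is finite exactly on $V(E)$ and $G(\mathbf S)=b(M_\varphi(\mathbf S))$ for all $\mathbf S$ in $E$.

Put $\psi(y)=\min_x\Psi(x,y)$ and $M=M_\psi$. The description of $G(\{y\})$ shows that the solutions of (5) are the pairs $(b(y),y)$ with $y\in M(\mathbf S)$, and that $\psi$ represents $G$ on $\mathcal H$.

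*Step 2: The rule determines the auxiliary points.*

**Lemma 1:** Let $\varphi$ represent $G$ on $E$, and let $\mathbf S$ be a polytopal problem in $E$.

i) Let $Z\subset E$ be a polytope that contains 0 and is orthogonal to the span of $\mathbf S$. Put $\mathbf S+Z=(S_i+Z)_{i\in I}$. Then

$$M_\varphi(\mathbf S+Z)=\{y+u\mathbf 1\mid y\in M_\varphi(\mathbf S),\ u\in Z\}.$$

ii) Suppose that $G(\mathbf S)\ne\varnothing$ and that $e\in E\setminus\{0\}$ is orthogonal to the span of $\mathbf S$. Then, for $y\in\Pi\mathbf S$,

$$y\in M_\varphi(\mathbf S)\iff(\forall y^\circ\in\Pi\mathbf S)\quad b(y)+e\in G([y^\circ,y+e\mathbf 1]).$$

*Proof:* i) Let $y+v\in M_\varphi(\mathbf S+Z)$, where $y\in\Pi\mathbf S$ and $v\in Z^m$. Fix $j\in I$. The point $y+v$ remains a minimizer for the smaller problem $\{y\}+[v,v_j\mathbf 1]$. By (A1) and R3,

$$b(v)\in\bigcap_{i\in I}[v_i,v_j]=\{v_j\}.$$

Since $j$ is arbitrary, $v=u\mathbf 1$ for some $u\in Z$.

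Now take $y\in V(E)\cap\Pi\mathbf S$ and apply this observation to $\{y\}+Z$. Since $G(\{y\}+Z)=b(y)+Z$, every $y+u\mathbf 1$ with $u\in Z$ is a minimizer for that problem. Hence $\varphi(y+u\mathbf 1)=\varphi(y)$.

If $G(\mathbf S)=\varnothing$, both sides of i) are empty. Otherwise $\mathbf S+Z$ has minimizers, and the two preceding facts give the formula.

ii) Let $\mathbf T=[y^\circ,y+e\mathbf 1]$, whose sets are contained in those of $\mathbf S+[0,e]$. If $y\in M_\varphi(\mathbf S)$, then $y+e\mathbf 1\in M_\varphi(\mathbf T)$ by i). Hence $b(y)+e\in G(\mathbf T)$.

Conversely, choose $y^\circ\in M_\varphi(\mathbf S)$. By assumption, $b(y)+e=b(z)$ for some $z\in M_\varphi(\mathbf T)$. Since $\Pi\mathbf T$ contains $y^\circ$, which is a minimizer for $\mathbf S+[0,e]$, the point $z$ is also a minimizer for that problem. By i), $z=z^\circ+u\mathbf 1$ with $z^\circ\in M_\varphi(\mathbf S)$ and $u\in[0,e]$.

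Comparing components along $e$ in $b(z)=b(y)+e$ gives $u=e$. The only point of $T_i$ with this component is $y_i+e$. Therefore $y=z^\circ$. □

The criterion in ii) does not involve $\varphi$. Hence two representing functions have the same minimizers on every problem that does not span $E$.

For $t>0$ and a surjective linear isometry $U$ of $\mathcal H$, the function $\psi(tU\cdot)$ represents $G$ by R2. For $z\in V(\mathcal H)$, both $\psi$ and $\psi(\cdot+z)$ represent $G$ on $\{z_1,\dots,z_m\}^\perp$ by (A1). It follows that

$$M(tU\mathbf S)=tUM(\mathbf S),\qquad M(\mathbf S+\{z\})=M(\mathbf S)+z. \tag{A3}$$

The first identity holds if $\mathbf S$ does not span $\mathcal H$. The second holds if $\mathbf S$ and $\{z\}$ have orthogonal spans that together do not span $\mathcal H$.

Suppose next that $\mathbf S$ and $\mathbf S'$ have orthogonal spans that together do not span $\mathcal H$, and that both have minimizers. Then

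$$M(\mathbf S+\mathbf S')=M(\mathbf S)+M(\mathbf S'). \tag{A4}$$

Indeed, the left side is nonempty by (A1). If it contains $z+z'$, then $z,z'\in V(\mathcal H)$. Freezing one component and using (A3) gives $z\in M(\mathbf S)$ and $z'\in M(\mathbf S')$. For any $y\in M(\mathbf S)$ and $y'\in M(\mathbf S')$, (A3) then gives $\psi(y+y')=\psi(z+y')=\psi(z+z')$.

*Step 3: A cone of Gram matrix increments.* Let $n=\dim V$. An orthonormal basis of $V$ identifies $V(\mathcal H)$ with $\mathcal H^n$. We regard its elements as linear maps $\mathbb R^n\to\mathcal H$, so that $y^*y$ is the Gram matrix of $y$.

Call $(y,y')\in V(\mathcal H)^2$ a *comparison* if $y\in M([y,y'])$. In that case $\psi(y)\le\psi(y')$. The comparison is *strict* if this inequality is strict, that is, if $y'\notin M([y,y'])$. The following facts hold.

a) If $y\in M(\mathbf S)$ and $y'\in V(\mathcal H)\cap\Pi\mathbf S$, then $(y,y')$ is a comparison. In particular, $(y,y)$ is a comparison for every $y\in V(\mathcal H)$.

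b) By (A3), being a comparison, or a strict one, depends only on the joint Gram matrix of $y$ and $y'$. Both properties are preserved by positive scaling.

c) The sum of two comparisons with orthogonal spans is a comparison, and it is strict if either one is. This follows from (A4), since their joint span has dimension at most $4m$.

d) For $y\in V(\mathcal H)$, the pair $(0,y)$ is a comparison. It is strict unless $y=u\mathbf 1$ for some $u\in\mathcal H$, in which case it is not. This is Lemma 1(i) with all $S_i=\{0\}$ and $Z=\operatorname{conv}\{0,y_1,\dots,y_m\}$.

Let $K$ be the set of *increments* $y'^*y'-y^*y$ of comparisons. Any two comparisons can be moved into orthogonal subspaces. By b)–d), $K$ is therefore a convex cone of symmetric matrices that contains all positive semidefinite matrices.

**Lemma 2:** Let $y,y'\in V(\mathcal H)$ have positive definite Gram matrices $\Gamma,\Gamma'$. If $\Gamma'-\Gamma-\varepsilon\,\mathrm{Id}\in K$ for some $\varepsilon>0$, then $\psi(y)\le\psi(y')$.

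*Proof:* We may assume that $y^*y'=0$. The general case follows by passing through an element orthogonal to both, with Gram matrix $(\Gamma+\Gamma')/2$.

Take a comparison with increment $\Gamma'-\Gamma-\varepsilon\,\mathrm{Id}$. Add an orthogonal comparison $(0,c)$ with $c^*c=\varepsilon\,\mathrm{Id}$. The result is a comparison $(a,a')$ for which

$$X=a^*(a'-a),\qquad\Delta=(a'-a)^*(a'-a)$$

satisfy $\Delta\succeq\varepsilon\,\mathrm{Id}$ and $X+X^\top+\Delta=\Gamma'-\Gamma$.

For $\tau>0$, any pair $(z,z')$ satisfying

$$z^*z\succeq\tau a^*a,\qquad z^*(z'-z)=\tau X,\qquad(z'-z)^*(z'-z)=\tau\Delta \tag{A5}$$

is a comparison. Indeed, it has the same joint Gram matrix as the orthogonal sum of $\sqrt\tau(a,a')$ and a pair $(c',c')$ with $c'^*c'=z^*z-\tau a^*a$.

We join $y$ to $y'$ by pairs of this form. For a large integer $N$, put $\tau=1/N$, $\theta=\pi/(2N)$, and

$$\Gamma_k=\Gamma+k\tau(\Gamma'-\Gamma),\qquad C_k=\Gamma_k^{-1/2}(\Gamma_k+\tau X)\Gamma_{k+1}^{-1/2}.$$

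For $0\le k\le N$, the matrices $\Gamma_k$ and their inverses are bounded independently of $k$ and $N$. For $k<N$, direct computation gives

$$\mathrm{Id}-C_k^\top C_k=\Gamma_{k+1}^{-1/2}\big(\tau\Delta-\tau^2X^\top\Gamma_k^{-1}X\big)\Gamma_{k+1}^{-1/2}.$$

Hence there is $\kappa>0$ such that $\|C_k\|^2\le1-\kappa/N\le\cos^2\theta$ for all large $N$ and all $k<N$. The matrices $B_k=C_k/\cos\theta$ are thus contractions.

Choose a linear isometry $F_0:\mathbb R^n\to\mathbb R^{2n}$ and use the standard dilation of a contraction to define

$$F_{k+1}=F_kB_k+F_k^\perp(\mathrm{Id}-B_k^\top B_k)^{1/2},$$

where $F_k^\perp$ is an isometry onto the orthogonal complement of the range of $F_k$. Each $F_k$ is an isometry, and $F_k^*F_{k+1}=B_k$. Define maps into $\mathbb R^{4n}$ by

$$z_k=\begin{pmatrix}\cos(k\theta)F_k\\ \sin(k\theta)F_k\end{pmatrix}\Gamma_k^{1/2}.$$

They satisfy

$$z_k^*z_k=\Gamma_k,\qquad z_k^*z_{k+1}=\Gamma_k+\tau X,\qquad z_0^*z_N=0.$$

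The pairs $(z_0,z_N)$ and $(y,y')$ have the same joint Gram matrix. We can therefore embed $\mathbb R^{4n}$ isometrically in $\mathcal H$ so that $z_0=y$ and $z_N=y'$. For large $N$, each $(z_k,z_{k+1})$ satisfies (A5). Hence $\psi(z_0)\le\dots\le\psi(z_N)$. □

*Step 4: If $D$ is the increment of a strict comparison, then $-D\notin\overline K$.*

Suppose otherwise, and let $(a,a')$ be the comparison. For each $t>0$, add an orthogonal pair $(c_t,c_t)$ with $c_t^*c_t=t\,\mathrm{Id}$. This gives a strict comparison $(y_t,y_t')$ with positive definite Gram matrices $a^*a+t\,\mathrm{Id}$ and $a^*a+D+t\,\mathrm{Id}$.

Since $K$ contains the positive semidefinite cone, $\overline K+\varepsilon\,\mathrm{Id}\subset K$ for every $\varepsilon>0$. For $s>t$, we have

$$y_s^*y_s-y_t'^*y_t'=(s-t)\,\mathrm{Id}-D.$$

Lemma 2 applies with $\varepsilon=(s-t)/2$ and yields

$$\psi(y_t)<\psi(y_t')\le\psi(y_s).$$

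The intervals $]\psi(y_t),\psi(y_t')[$, for $t>0$, are then uncountably many disjoint nonempty open subsets of $\mathbb R$. This is impossible.

*Step 5: Separation.* Let $K^*$ be the cone of symmetric matrices $R$ such that $\operatorname{tr}(RD)\ge0$ for every $D\in K$. Choose $R$ in its relative interior. Then $R$ is positive semidefinite.

If $D\in K$ and $\operatorname{tr}(RD)=0$, the nonnegative linear function $\operatorname{tr}(\cdot\,D)$ on $K^*$ vanishes at a relative interior point. It therefore vanishes on $K^*$, and the bipolar theorem gives $-D\in\overline K$. By Step 4, strict comparisons have $\operatorname{tr}(RD)>0$. A comparison that is not strict can be reversed, so it has $\operatorname{tr}(RD)=0$.

Put $q(y)=\operatorname{tr}(Ry^*y)$. In the original coordinates, $q$ has the form in (6), with $Q$ positive semidefinite. For every comparison $(y,y')$, we have shown that

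$$q(y)\le q(y'),\qquad q(y)=q(y')\iff\psi(y)=\psi(y').$$

Fact d) now gives $V\cap\ker Q=\mathbb R\mathbf 1$.

If $\mathbf S$ is polytopal and $V(\mathcal H)\cap\Pi\mathbf S\ne\varnothing$, the attainment hypothesis provides a point of $M(\mathbf S)$. Comparing it with every feasible point, as in a), shows that $M(\mathbf S)$ is the solution set of (6).

For an arbitrary problem, a feasible point $y$ minimizes $\psi$, or $q$, over $V(\mathcal H)\cap\Pi\mathbf S$ if and only if it does so for each of the polytopal problems $[y,y']$ with $y'$ feasible. The two functions thus have the same minimizers for every problem.

For the converse, take $\Psi(x,y)=q(y)$ if $y\in V(\mathcal H)$ and $x=b(y)$, and $\Psi(x,y)=+\infty$ otherwise. Attainment on polytopes follows from compactness. R1 and R2 hold because Gram matrices add on products and are multiplied by $t^2$ under $tU$. R3 holds because $q$ vanishes on $V(\mathcal H)$ exactly at the points $u\mathbf 1$. □

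*Deduction for POCS.* Let $m\ge3$. The rule $G(\mathbf S)=\operatorname{Fix}(P_1\cdots P_m)$ satisfies R1–R3, with $V=\mathbb R^m$ and $b(y)=y_1$. Suppose that it is variational in dimension greater than $4m$.

Let $y$ be a cycle for a polytopal problem on a line, so that $y_i=P_iy_{i+1}$ with indices modulo $m$. In the notation of Lemma 1(ii), $y+e\mathbf 1$ is a cycle for $\mathbf S+[0,e]$, and hence for every $[y^\circ,y+e\mathbf 1]$. Therefore $y$ solves (6).

Any $\eta\in\mathbb R^m$ with $\eta_i=\eta_{i+1}$ is a cycle for the problem with $S_i=[\eta_i-1,\eta_i+1]$ and $S_j=\{\eta_j\}$ for $j\ne i$. Thus $(Q\eta)_i=0$, and row $i$ of $Q$ is a multiple of $e_i-e_{i+1}$. For $m\ge3$, symmetry forces $Q=0$. This contradicts $\ker Q=\mathbb R\mathbf 1$.

### Proof of Theorem 3

Let $\mathbf S$ be a polytopal problem on a one-dimensional subspace of $\mathcal H$. Take $y\in M(\mathbf S)$ and put $x=b(y)$. We first show that $y_i=P_ix$ for every $i$.

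Choose a unit vector $e$ orthogonal to that subspace, and set $T_i=\operatorname{conv}(\{y_i\}\cup(S_i+e))$. By Lemma 1(i), $y\in M(\mathbf T)$, so $x\in G(\mathbf T)$. We have

$$d(x+e,T_i)\le d(x,S_i)\le d(x,T_i).$$

The only point of $T_i$ orthogonal to $e$ is $y_i$. The second inequality is therefore strict if $y_i\ne P_ix$. In that case $x+e$ would dominate $x$, which is excluded.

Identify the subspace with $\mathbb R$. For $\eta\in V$ and $\lambda\in V^\perp$, put $g=Q\eta+\lambda$ and $r_i(\eta)=\eta_i-b(\eta)$. Define

$$S_i=\begin{cases}[\eta_i,\eta_i+1]&\text{if }g_i>0,\\ [\eta_i-1,\eta_i]&\text{if }g_i<0,\\ [\eta_i-1,\eta_i+1]&\text{if }g_i=0.\end{cases}$$

For $\eta'\in V\cap\Pi\mathbf S$, convexity gives $q(\eta')-q(\eta)\ge2\langle g\mid\eta'-\eta\rangle\ge0$. Thus $\eta\in M(\mathbf S)$, and $\eta_i=P_ib(\eta)$.

It follows that $g_i=0$ implies $r_i=0$, and that $g_i>0$ implies $r_i\ge0$. As linear forms on $V\times V^\perp$, we therefore have $r_i=c_ig_i$ for some constant $c_i\ge0$.

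Let $I^\blacktriangle$ consist of the indices for which $r_i$ vanishes on $V$. For every other index, $c_i>0$. Taking $\eta=0$ then shows that $\lambda_i=0$ for all $\lambda\in V^\perp$, so that $e_i\in V$. Taking $\lambda=0$ gives $(Q\eta)_i=r_i(\eta)/c_i$.

On $V$, every hard coordinate equals $b(\eta)$. Since $V$ contains $\mathbf 1$ and the vectors $(e_i)_{i\in I^\triangle}$, it is exactly the subspace on which the hard coordinates agree. Because $Q\mathbf 1=0$,

$$q(\eta)=\sum_{i\in I}(Q\eta)_i\,r_i(\eta)=\sum_{i\in I^\triangle}\frac{r_i(\eta)^2}{c_i}\qquad(\eta\in V).$$

Consequently $q(y)=\sum_{i\in I^\triangle}\|y_i-b(y)\|^2/c_i$ on $V(\mathcal H)$. Choose $w_i$ proportional to $1/c_i$.

If $I^\blacktriangle\ne\varnothing$, then $b(y)$ is the common hard coordinate. Minimizing over the soft coordinates turns (6) into (1).

If $I^\blacktriangle=\varnothing$, then $\sum_ir_i(\eta)/c_i=\langle\mathbf 1\mid Q\eta\rangle=0$, so $b(y)=\sum_iw_iy_i$. This is the unique minimizer of $x\mapsto\sum_iw_i\|x-y_i\|^2$. Exchanging the minimizations over $x$ and $y$ again gives (1). □

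### Proof of Theorem 4

If the sets and the starting point lie in a closed subspace, so does the whole run. The hypothesis therefore holds in $\mathbb R^J$, in $\mathcal H$, and in $\mathcal H\times\mathbb R^J$. For a problem in $\mathcal H$, these are the only spaces used in the proof of Theorem 1. That proof provides a hierarchy, determined by the method, such that every limit for a bounded problem in $\mathcal H$ belongs to $L_p(\mathbf S)$.

If $I\setminus I_p$ has at most one element, then $L_p(\mathbf S)$ is the solution set of (1) with $I^\blacktriangle=I\setminus I_p$. Suppose instead that there are distinct indices $i,j\notin I_p$, and choose $l\in I_p$.

Work in $\mathbb R^3\subset\mathcal H$, with $r=0$. Let $W=[0,1]^3$, and consider its edge $\Sigma=\{0\}\times[0,1]\times\{1\}$. Let $\mathcal A$ be the family of compact convex sets $A$ with $\Sigma\subset A\subset W$. By the Blaschke selection theorem, $\mathcal A$ is compact for the Hausdorff distance $h$. For $A\in\mathcal A$, set

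$$S_i=A,\qquad S_j=\{0\}\times[0,1]^2,\qquad S_l=[0,1]^2\times\{0\},$$

and let all remaining sets equal $W$. Then $L_{p-1}=A\cap S_j$. The limit $x(A)$ is consequently a point of $A\cap S_j$ with least third coordinate.

The variational inequality for projections gives

$$\|P_Az-P_{A'}z\|^2\le h(A,A')\big(d(z,A)+d(z,A')\big).$$

Together with nonexpansiveness, this shows that $P_Az$ is jointly continuous in $(A,z)$. Each iterate in (2) is thus a continuous function of $A$. By Baire's theorem [18, Th. 24.14], a pointwise limit of continuous real functions on a nonempty compact metric space has a point of continuity. This applies to the second coordinate of $x(A)$.

Now fix $A\in\mathcal A$, $\varepsilon\in\,]0,1[$, and $\zeta\in\{0,1\}$. Let $A_\varepsilon$ be the image of $A$ under $(s,t,u)\mapsto(\varepsilon+(1-\varepsilon)s,t,u)$, and put

$$A'=\operatorname{conv}\big(\Sigma\cup\{(0,\zeta,1-\varepsilon)\}\cup A_\varepsilon\big).$$

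Then $A'\in\mathcal A$ and $h(A,A')\le\varepsilon$. The first coordinate is positive on $A_\varepsilon$, so

$$A'\cap S_j=\operatorname{conv}\big(\Sigma\cup\{(0,\zeta,1-\varepsilon)\}\big).$$

Hence $x(A')=(0,\zeta,1-\varepsilon)$. The second coordinate of the limit thus takes each of the values 0 and 1 on a dense subset of $\mathcal A$. It has no point of continuity, a contradiction. (Three-dimensional instabilities of a related kind appear in [1] for lexicographic optima and in [12] for under-relaxed cycles.)

For the converse, let $P^\blacktriangle$ be the projector onto $S^\blacktriangle$. It is either $\mathrm{Id}$ or one of the $P_i$, so

$$x_0=P^\blacktriangle r,\qquad x_{n+1}=\frac12x_n+\frac12P^\blacktriangle\Big(\sum_{i\in I^\triangle}w_iP_ix_n\Big)$$

is a linear projection method. By [11, Props. 4 and 9], for bounded problems (1) has a solution and this iteration converges weakly to one. The limit is Pareto optimal, since a dominating signal would lie in $S^\blacktriangle$ and have a smaller value of $\Phi^\triangle$. □

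### Proof of Theorem 5

All sums range over soft indices. Let $\nu_+$ and $\nu_-$ be the maximum and the minimum of $\nu$ on the Euclidean unit sphere.

i) Let $\delta$ and $\delta'$ be the vectors of soft distances of $x$ and $x'$. We may assume that $\delta\ne0$. Put $v_i=P_ix-x$. Optimality of $x$ gives $\sum_i\langle v_i\mid x-x'\rangle\ge0$, and the projection inequality gives $\langle v_i\mid P_ix'-P_ix\rangle\ge0$. Therefore

$$\|\delta\|^2\le\sum_i\langle v_i\mid P_ix'-x'\rangle\le\langle\delta\mid\delta'\rangle.$$

Choose $f$ with $\langle f\mid\delta\rangle=\nu(\delta)$ and $\langle f\mid\cdot\rangle\le\nu$. Then $\|f\|\le\nu_+$, and we also have $\|\delta'\|\le\nu(\delta')/\nu_-$. Hence

$$\nu(\delta)\le\frac{\langle f\mid\delta\rangle\langle\delta\mid\delta'\rangle}{\|\delta\|^2}\le\frac{\|f\|\,\|\delta'\|+\langle f\mid\delta'\rangle}2\le\frac{\rho+1}2\,\nu(\delta').$$

The middle step is Buzano's inequality [5]. It is the Cauchy–Schwarz inequality for $f$ and the reflection of $\delta'$ in the line $\mathbb R\delta$.

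ii) Choose nonnegative unit vectors $f,g$ with $\nu(f)=\nu_+$ and $\nu(g)=\nu_-$. In the matrix $(g_i^2f_j^2)$, move each diagonal entry to another position in its row, adding it to the entry there. The resulting nonnegative matrix $(\omega_{ij})$ has zero diagonal, and

$$\sum_j\omega_{ij}=g_i^2,\qquad\sum_j(\omega_{ij}+\omega_{ji})\ge g_i^2+(1-g_i^2)f_i^2\ge f_i^2. \tag{A6}$$

For each unordered pair $\{k,l\}$ of distinct soft indices, fix a problem $\mathbf U^{\{k,l\}}$ in $\mathbb R$ in which those two sets are $\{0\}$ and $\{1\}$ and all others are $[0,1]$. Fix also a point of $G(\mathbf U^{\{k,l\}})$. Let $a_{kl}$ and $a_{lk}$ be its distances to the $k$th and $l$th sets. Then $a_{kl}+a_{lk}\ge1$.

For a permutation $\sigma$ of $I^\triangle$, let $\mathbf S^\sigma$ be the product of the problems $\sqrt{\omega_{ij}}\,\mathbf U^{\{\sigma(i),\sigma(j)\}}$ over all ordered pairs with $\omega_{ij}>0$. By R1 and R2, the scaled chosen points form a signal $x^\sigma\in G(\mathbf S^\sigma)$, and

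$$d(x^\sigma,S^\sigma_{\sigma(i)})\ge\Big(\sum_{j\ne i}(\omega_{ij}+\omega_{ji})\,a_{\sigma(i)\sigma(j)}^2\Big)^{1/2}.$$

Average over all $\sigma$. The mean of each $a_{\sigma(i)\sigma(j)}$ is at least $1/2$. By Jensen's inequality and (A6), the mean of the left side is at least $f_i/2$.

The norm $\nu$ is convex, permutation invariant, and nondecreasing in each nonnegative coordinate. The mean of $\nu_{\mathbf S^\sigma}(x^\sigma)$ is therefore at least $\nu_+/2$. Fix a permutation for which this bound holds.

Define $x'$ by choosing, in the factor $(i,j)$, the point of the singleton with index $\sigma(j)$. This point belongs to every set of that factor except the one with index $\sigma(i)$. Thus $x'$ satisfies the hard constraints, and $d(x',S^\sigma_{\sigma(i)})=g_i$ by (A6). Hence $\nu_{\mathbf S^\sigma}(x')=\nu_-$, which proves the claim. □

## References

[1] J. Abernethy, R. E. Schapire, and U. Syed, "Lexicographic optimization: Algorithms and stability," arXiv:2405.01387, 2024.

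[2] J.-B. Baillon, P. L. Combettes, and R. Cominetti, "There is no variational characterization of the cycles in the method of periodic projections," *J. Funct. Anal.*, vol. 262, pp. 400–408, 2012.

[3] H. H. Bauschke and J. M. Borwein, "Dykstra's alternating projection algorithm for two sets," *J. Approx. Theory*, vol. 79, pp. 418–443, 1994.

[4] H. H. Bauschke, P. L. Combettes, and D. R. Luke, "Finding best approximation pairs relative to two closed convex sets in Hilbert spaces," *J. Approx. Theory*, vol. 127, pp. 178–192, 2004.

[5] M. L. Buzano, "Generalizzazione della diseguaglianza di Cauchy–Schwarz," *Rend. Sem. Mat. Univ. Politec. Torino*, vol. 31, pp. 405–409, 1974.

[6] R. Campoy, C. López-Pastor, and D. Torregrosa-Belén, "Graph splitting algorithms for inconsistent feasibility problems," arXiv:2611.02825, 2026.

[7] Y. Censor and D. Reem, "The best approximation tuple: An extension of the Cheney–Goldstein algorithm and results to the multiple sets case," arXiv:2609.11105, 2026.

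[8] Y. Censor and M. Zaknoon, "Algorithms and convergence results of projection methods for inconsistent feasibility problems: A review," arXiv:1802.07529, 2018.

[9] W. Cheney and A. A. Goldstein, "Proximity maps for convex sets," *Proc. Amer. Math. Soc.*, vol. 10, pp. 448–450, 1959.

[10] P. L. Combettes, "Inconsistent signal feasibility problems: Least-squares solutions in a product space," *IEEE Trans. Signal Processing*, vol. 42, pp. 2955–2966, 1994.

[11] P. L. Combettes and P. Bondon, "Hard-constrained inconsistent signal feasibility problems," *IEEE Trans. Signal Processing*, vol. 47, pp. 2460–2468, 1999.

[12] R. Cominetti, V. Roshchina, and A. Williamson, "A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections," *Optimization*, vol. 68, pp. 3–12, 2019.

[13] I. Csiszár, "Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems," *Ann. Statist.*, vol. 19, pp. 2032–2066, 1991.

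[14] G. Debreu, "Representation of a preference ordering by a numerical function," in *Decision Processes*. New York: Wiley, 1954, pp. 159–165.

[15] M. Goldburg and R. J. Marks, II, "Signal synthesis in the presence of an inconsistent set of constraints," *IEEE Trans. Circuits Syst.*, vol. 32, pp. 647–663, 1985.

[16] L. G. Gubin, B. T. Polyak, and E. V. Raik, "The method of projections for finding the common point of convex sets," *USSR Comput. Math. Math. Phys.*, vol. 7, pp. 1–24, 1967.

[17] J. C. Harsanyi, "Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility," *J. Polit. Econ.*, vol. 63, pp. 309–321, 1955.

[18] A. S. Kechris, *Classical Descriptive Set Theory*. New York: Springer-Verlag, 1995.

[19] R. B. Myerson, "Utilitarianism, egalitarianism, and the timing effect in social choice problems," *Econometrica*, vol. 49, pp. 883–897, 1981.
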